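\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage[left=1.25in,right=1.25in,bottom=1in,top=1in]{geometry}
\usepackage{cite,amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\GN}{G_{\mathrm N}}
\newcommand{\GD}{G_{\mathrm D}}
\newcommand{\LGN}{L_{G_{\mathrm N}}}
\newcommand{\LGD}{L_{G_{\mathrm D}}}
\newcommand{\LFh}{L_{\hat F}}
\newcommand{\cP}{\mathcal P}
\newcommand{\result}[1]{\boxed{\parbox{0.86\linewidth}{#1}}}

\begin{document}

\title{Identifiability Conditions for Acoustic Feedback Cancellation: A Generic First-Order All-Pass Section Suffices for Every Autoregressive Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A loudspeaker that replays the signal of a nearby microphone forms a closed loop, which can howl. Prediction error method (PEM) feedback cancellers estimate the finite impulse response (FIR) feedback path of this loop together with an autoregressive (AR) model of the input signal. For a stationary linear forward path, the known identifiability conditions require a delay or a filter order that grows with the AR order. In this paper, this dependence is removed, for a stable loop with an exactly AR input, by retaining the constraint that the estimated feedback path is FIR. For every feedback path and AR model, one fixed first-order all-pass section in the forward path makes the PEM minimiser unique, for all but finitely many values of its coefficient and for any amount of overmodelling. For a prescribed forward path, and under mild restrictions on the filter lengths, the AR order in the condition of Roebben et al.\ for the two-channel adaptive feedback canceller (2ch-AFC) can be replaced by 2, and by no smaller integer, for almost all feedback paths and AR models. Finally, for a forward path numerator longer than the AR model and under uniform bounds on the loop, the exact growth order of the condition number of the 2ch-AFC correlation matrix in the length of the estimated path is derived. If this growth is exponential and the forward path is stable, every estimator needs a proportional number of samples in the worst case.
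\end{abstract}

\begin{IEEEkeywords}
Acoustic feedback cancellation, Identifiability conditions, Prediction error method, All-pass filter, Condition number
\end{IEEEkeywords}

\section{INTRODUCTION}
\IEEEPARstart{H}{earing} instruments and public address systems amplify a microphone signal and play it back close to the same microphone. The electronic forward path and the acoustic feedback path then form a loop, whose stability limits the usable gain. Among the available remedies, such as notch filtering, phase modulation and spatial filtering, adaptive feedback cancellation estimates the feedback path and subtracts its contribution from the microphone signal \cite{fifty}.

Because the loudspeaker signal is correlated with the input signal, a plain least squares estimate of the feedback path is biased. Prediction error method (PEM) algorithms therefore estimate a finite impulse response (FIR) feedback path jointly with an autoregressive (AR) model of the input \cite{hellgren,spriet,rombouts}. The two models can only be told apart under conditions on the forward path. Sufficient time variation or non-linearity is one such condition \cite{hellgren,spriet}, and time-varying all-pass filters are used for this purpose in \cite{boukis}. For a stationary forward path, a delay of at least $L_A$ samples suffices, where $L_A$ is the length of the estimated AR model \cite{spriet}.

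Roebben, van Waterschoot, Wouters and Moonen \cite{roebben} relaxed the delay-based condition for the two-channel adaptive feedback canceller (2ch-AFC). Let $\LGN$ and $\LGD$ be the lengths of the forward path numerator and denominator, let $\LFh$ be the length of the estimated feedback path, and define
\begin{equation}\label{eq:nu}
\nu=\max(\LGN,\ \LGD-\LFh+1).
\end{equation}
Their main result is that $\nu>L_A$ makes the 2ch-AFC correlation matrix $R$ invertible, and hence gives identifiability. They also propose the condition number $\kappa(R)$ as a measure of identifiability. By the theory of informative closed-loop experiments \cite{ss,gevers}, recently extended in \cite{hu}, the threshold $L_A$ cannot be lowered as long as $R$ is required to be invertible.

In this paper, it is shown that identifiability needs much less than an invertible $R$. The least squares step of the 2ch-AFC discards the fact that the feedback path is FIR. When this constraint is retained, the following holds for a stable loop with an exactly AR input.
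\begin{itemize}
\item For \emph{every} feedback path, AR model and forward path, cascading the forward path with one stationary first-order all-pass section gives identifiability, for all but finitely many values of the all-pass coefficient. No upper bound on $L_A$ or $\LFh$ is needed, and $\LGN=3$ is enough. This is the main result, stated in (\ref{eq:main}).
\item For \emph{every} prescribed forward path, the condition $\nu>L_A$ can be replaced by $\nu>2$ for almost all feedback paths and AR models, and $\nu>2$ is also necessary. This is stated in (\ref{eq:generic}). It assumes that the lengths of the true feedback path and AR model satisfy $L_F\ge2$, $L_D\ge3$ and $L_A<L_D+L_F$.
\end{itemize}
Both results concern the global minimiser of the PEM cost, and so are not tied to one algorithm.

The conclusion of \cite{roebben} is also made quantitative. For $\LGN>L_A\ge2$ and under uniform bounds on the loop, the order of $\kappa(R)$ as $\LFh\to\infty$ is determined in (\ref{eq:kappa}). For a stable forward path, $\kappa(R)$ stays bounded precisely when the path has no zero on the unit circle and its mean group delay is at least $L_A$. Exponential growth is shown in (\ref{eq:minimax}) to limit all estimators, and not only the 2ch-AFC.

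Sections \ref{sec:model} and \ref{sec:afc} set up the model and the algorithm. Section \ref{sec:ident} treats identifiability and Section \ref{sec:cond} treats conditioning. Exact examples and limitations follow in Section \ref{sec:examples}, and conclusions in Section \ref{sec:conclusion}.

\section{SIGNAL MODEL}\label{sec:model}
The model is that of \cite{roebben}, with filters written as functions of the unit delay $z=q^{-1}$. A filter of length $L$ (called order $L$ in \cite{roebben}) is a real polynomial of degree less than $L$. A polynomial is \emph{normalised} if its constant term is $1$, and \emph{stable} if it has no zero in $|z|\le1$. The norm $\|\cdot\|$ is the Euclidean norm of the coefficients, which equals the root mean square value on $|z|=1$.

The microphone, loudspeaker and input signals satisfy
\begin{equation}\label{eq:loop}
m[k]=F\,l[k]+s[k],\qquad l[k]=G\bigl(m[k]-\hat F_0\,l[k]\bigr),\qquad s[k]=\frac1D\,w[k].
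\end{equation}
Here $w[k]$ is zero-mean white noise of variance $\sigma^2>0$. The unknown feedback path $F$ has length $L_F$, and the unknown normalised AR polynomial $D$ has length $L_D$. The canceller $\hat F_0$ is a known fixed filter of length $\LFh\ge L_F$, possibly zero. The known forward path is
\begin{equation}
G=\GN/\GD,\qquad \GN\ne0,\quad \GN(0)=0,\quad \GD(0)=1,
\end{equation}
with $\GN$ and $\GD$ real and coprime. Their lengths are exact, i.e., $\LGN=\deg\GN+1$ and $\LGD=\deg\GD+1$, so that $\nu\ge2$. The forward path is called stable if $\GD$ is stable. Define
\begin{equation}
Y=\GD+\GN\hat F_0,\qquad P=Y-\GN F,
\end{equation}
where $P$ is the closed-loop characteristic polynomial. A pair $(F,D)$ for which $P$ and $D$ are stable is called a \emph{scenario}. Only scenarios are considered, and all signals are stationary. Solving (\ref{eq:loop}) gives
\begin{equation}\label{eq:v}
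l[k]=\GN\,v[k],\qquad m[k]=Y\,v[k],\qquad v[k]=\frac1{DP}\,w[k].
\end{equation}

\section{TWO-CHANNEL ADAPTIVE FEEDBACK CANCELLER}\label{sec:afc}
The 2ch-AFC \cite{spriet} minimises
\begin{equation}\label{eq:cost}
\mathbb E\{\epsilon_p[k]^2\},\qquad \epsilon_p[k]=A\,m[k]+B\,l[k],
\end{equation}
over filters $A=1+z\overline A$ of length $L_A\ge L_D$ and $B$ of length $L_B=\LFh+L_A-1$. Let $\boldsymbol\theta$ stack the coefficients of $\overline A$ and $B$, and let
\begin{equation}
\mathbf i[k]=\bigl[m[k-1],\dots,m[k-L_A+1],\ l[k],\dots,l[k-L_B+1]\bigr]^\top .
\end{equation}
The minimisers are the solutions of the normal equations
\begin{equation}\label{eq:normal}
R\boldsymbol\theta=-\mathbf r,\qquad R=\mathbb E\{\mathbf i[k]\mathbf i[k]^\top\},\qquad \mathbf r=\mathbb E\{\mathbf i[k]m[k]\},
\end{equation}
and the feedback path is estimated as $\hat F=-B/A$.

A solution of (\ref{eq:normal}) is called an \emph{FIR solution} if $\hat F$ is a polynomial of degree less than $\LFh$. As seen below, $(A,B)=(D,-DF)$ is always one. The FIR solutions are therefore exactly the global minimisers of the direct PEM cost $\mathbb E\{(A(m[k]-\hat Fl[k]))^2\}$ over $(A,\hat F)$, which underlies the other algorithms in \cite{spriet,rombouts}. A scenario is called \emph{identifiable} if $(D,-DF)$ is its only FIR solution.

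If $w[k]$ is i.i.d., identifiability implies consistency in the usual way. The sample correlations converge almost surely, so the sample cost converges uniformly on compact sets of $(A,\hat F)$. Its minimisers over a compact set containing $(D,F)$ then converge almost surely to $(D,F)$.

\section{IDENTIFIABILITY}\label{sec:ident}
Section \ref{sec:inv} recalls the invertibility-based condition in the form needed later. Section \ref{sec:fact} derives the new conditions.

\subsection{INVERTIBILITY-BASED CONDITION}\label{sec:inv}
By (\ref{eq:v}), $\epsilon_p[k]$ is obtained from $w[k]$ by the stable causal filter $(AY+B\GN)/(DP)$, whose first coefficient is $1$. The cost is thus at least $\sigma^2$, with equality if and only if
\begin{equation}\label{eq:bezout}
AY+B\GN=DP.
\end{equation}
Since $(D,-DF)$ satisfies (\ref{eq:bezout}), this equation describes all solutions of (\ref{eq:normal}).

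The difference $(\delta A,\delta B)$ of two solutions satisfies $\delta A\,\GD+(\delta B+\delta A\,\hat F_0)\GN=0$. By coprimeness, this means that $\delta A=\GN Q$ and $\delta B+\delta A\,\hat F_0=-\GD Q$ for a polynomial $Q$. The length constraints amount to $\deg Q\le\min(L_A-\LGN,\,L_B-\LGD)=L_A-\nu$. Hence
\begin{equation}\label{eq:old}
\boxed{\dim\ker R=\max(0,\,L_A-\nu+1).}
\end{equation}
In particular, $R$ is invertible if and only if $\nu>L_A$. This is the condition of \cite{roebben}, derived here by the classical argument for closed-loop ARX models \cite{ss,gevers}.

\subsection{FACTORISATION-BASED CONDITIONS}\label{sec:fact}
Identifiability is first expressed as a property of the divisors of $DP$. This property is then established for an inserted all-pass section and for a prescribed forward path, and the outcome is compared with earlier conditions.

\subsubsection{CLOSED-LOOP REPRESENTATION}
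The characteristic polynomials that the model can produce lie in the complex affine space
\begin{equation}
\cP=\{\GD-\GN E:\ E\in\mathbb C[z],\ \deg E<\LFh\}.
\end{equation}
Every member of $\cP$ is normalised and coprime to $\GN$. Real members $\hat P$ correspond one-to-one to filters $\hat F$ of length $\LFh$ through $\hat P=Y-\GN\hat F$. With $B=-A\hat F$, equation (\ref{eq:bezout}) becomes $A\hat P=DP$. Consequently:
\begin{equation}\label{eq:crit}
\result{The FIR solutions correspond one-to-one to the real divisors $\hat P\in\cP$ of $DP$ with $\deg(DP/\hat P)<L_A$. The scenario is identifiable if and only if $P$ is the only such divisor.}
\end{equation}

\subsubsection{ANALYTICAL FORMULATION FOR AN ALL-PASS SECTION}
Fix $F$, $\hat F_0$, a stable $D$, and any forward path $G^0=\GN^0/\GD^0$ as in Section \ref{sec:model}. Consider
\begin{equation}\label{eq:allpass}
G=G^0\,\frac{z-c}{1-cz},\qquad \GN=(z-c)\GN^0,\qquad \GD=(1-cz)\GD^0 ,
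\end{equation}
which has the same magnitude response as $G^0$. A value $c\in(-1,1)$ is \emph{admissible} if $\GN$ and $\GD$ are coprime and the closed loop is stable. Coprimeness excludes finitely many values. By Rouch\'e's theorem, stability excludes none if $G^0$ is stable and $|G^0(F-\hat F_0)|<1$ on $|z|=1$.

It will be shown that all but finitely many admissible $c$ give identifiability. The first step isolates the closed-loop zeros that move with $c$. The second step constructs finitely many non-zero polynomials in $c$. The third step shows that every value of $c$ with a false solution is a zero of one of them. It may be assumed that an admissible value exists.

\emph{First step.} With $\Delta=F-\hat F_0$, the characteristic polynomial is
\begin{equation}
P_c=K-cJ,\qquad K=\GD^0-z\GN^0\Delta,\qquad J=z\GD^0-\GN^0\Delta ,
\end{equation}
where $K(0)=1$ and $J(0)=0$. Moreover $J\ne0$, since otherwise $P_c=(1-z^2)\GD^0$ would never be stable. Let $C$ be the normalised greatest common divisor of $K$ and $J$. It divides a stable $P_c$, so it is stable.

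Now regard $c$ as an indeterminate. The polynomial $\tilde P_c=K/C-cJ/C$ has degree one in $c$, with coprime coefficients, and some degree $n\ge1$ in $z$. It is therefore irreducible in $\mathbb C[c,z]$ and, by Gauss's lemma, over the field $\mathbb C(c)$. In a splitting field,
\begin{equation}\label{eq:split}
\tilde P_c(z)=\prod_{i=1}^n(1-u_iz).
\end{equation}
The $u_i$ are the roots of the monic irreducible polynomial $u^n\tilde P_c(1/u)$, whose coefficients lie in $\mathbb C[c]$. They are thus integral over $\mathbb C[c]$, and the Galois group permutes them transitively. Since $\GN(c)=0$,
\begin{equation}\label{eq:diag}
C(c)\,\tilde P_c(c)=\GD(c)=(1-c^2)\,\GD^0(c).
\end{equation}
As $C(1)\ne0$, the non-zero polynomial $c\mapsto\tilde P_c(c)$ vanishes at $c=1$.

\emph{Second step.} For each normalised divisor $U\in\mathbb C[z]$ of $DC$ and each $0\le j\le n$, define
\begin{equation}\label{eq:psi}
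\Psi_{U,j}(c)=\prod_{\substack{S\subseteq\{1,\dots,n\}\\|S|=j}}\Bigl(U(c)-C(c)\prod_{i\in S}(1-u_ic)\Bigr).
\end{equation}
This expression is symmetric in the $u_i$, so it is a polynomial in $c$. It is claimed to be non-zero unless $(U,j)=(C,0)$.

For $j=0$ this is clear. Let $j\ge1$, and suppose that the factor belonging to some $S$ is zero. For $i\in S$, the element
\begin{equation}
\frac{U(c)}{1-u_ic}=C(c)\prod_{i'\in S\setminus\{i\}}(1-u_{i'}c)
\end{equation}
is then integral over $\mathbb C[c]$. By transitivity, $U(c)/(1-u_ic)$ is integral for every $i=1,\dots,n$. The product of these $n$ elements is $U(c)^n/\tilde P_c(c)$. A rational function that is integral over $\mathbb C[c]$ is a polynomial, so the first step forces $U(1)=0$. This contradicts the stability of $DC$, and the claim follows.

\emph{Third step.} Let $c$ be an admissible number. Then (\ref{eq:split}) and (\ref{eq:psi}) remain valid with the complex roots $u_i$ of $u^n\tilde P_c(1/u)$, some of which may be zero. Any divisor $\hat P\in\cP$ of $DP_c=DC\tilde P_c$ can be written as
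\begin{equation}
\hat P(z)=U(z)\prod_{i\notin S}(1-u_iz),
\end{equation}
with $U$ a normalised divisor of $DC$. All members of $\cP$ agree at the zero $z=c$ of $\GN$. Hence $\hat P(c)=P_c(c)$, and this value is non-zero by stability. Cancelling the factors with $i\notin S$ gives
\begin{equation}
U(c)=C(c)\prod_{i\in S}(1-u_ic).
\end{equation}
If $\hat P\ne P_c$, then $(U,|S|)\ne(C,0)$, and $c$ is a zero of the non-zero polynomial $\Psi_{U,|S|}$. These polynomials do not involve $L_A$ or $\LFh$.

To count their zeros, put
\begin{equation}\label{eq:d}
d=\deg D+1+\max\bigl(\deg\GD^0,\ \deg(\GN^0\Delta)\bigr)\ \ge\ \deg(DC)+n .
\end{equation}
There are at most $2^{d-n}$ divisors $U$ and $2^n$ sets $S$. Cauchy's bound on roots gives $u_i=O(|c|)$ as $c\to\infty$, so each factor in (\ref{eq:psi}) is $O(|c|^{2d})$. The degrees of the non-zero $\Psi_{U,j}$ therefore sum to at most $2d\cdot2^d$. With (\ref{eq:crit}), this proves the main result:
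\begin{equation}\label{eq:main}
\result{For every $G^0$, $F$, $\hat F_0$ and stable $D$, there is a set of at most $d\,2^{d+1}$ numbers, with $d$ as in (\ref{eq:d}), such that for every admissible $c$ outside this set the forward path (\ref{eq:allpass}) makes $(F,D)$ identifiable. This holds simultaneously for all $L_A\ge L_D$ and all $\LFh$ that accommodate $F$ and $\hat F_0$.}
\end{equation}
In particular, $G^0=gz$ with a gain $g\neq0$ gives a forward path with $\LGN=3$ and $\LGD=2$, whatever the AR order.

\subsubsection{ANALYTICAL FORMULATION FOR A PRESCRIBED FORWARD PATH}
Now fix $G$, $\hat F_0$ and all lengths, with
\begin{equation}\label{eq:lengths}
L_F\ge2,\qquad L_A<L_D+L_F .
\end{equation}
The second inequality only forbids overmodelling $D$ by the whole length of the feedback path. The term ``almost every'' refers to Lebesgue measure on the free coefficients of $F=\sum_if[i]z^i$ and $D$. The sets of pairs $(F,D)$ admitting the divisors considered below are semialgebraic, hence measurable, so Fubini's theorem applies. For almost every scenario,
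\begin{equation}\label{eq:degrees}
\deg D=L_D-1,\qquad \deg P\ge\LGN+L_F-2\ge L_F,\qquad \gcd(D,P)=1 .
\end{equation}
It will be shown in three steps that $\nu>2$ gives identifiability of almost every scenario. A fourth step treats $\nu=2$.

\emph{First step.} If $\nu>2$, two members of $\cP$ cannot differ in a single linear factor:
\begin{equation}\label{eq:swap}
(1-uz)W\in\cP\ \text{ and }\ (1-u'z)W\in\cP\quad\Longrightarrow\quad u=u' .
\end{equation}
Indeed, if $u\ne u'$, subtraction gives $zW=\GN E$ with $\deg E<\LFh$. As $W$ is coprime to $\GN$, it follows that $\GN$ divides $z$. Thus $\LGN=2$ and $\deg W<\LFh$. The membership $(1-uz)W\in\cP$ then gives $\deg\GD\le\LFh$, so that $\nu=2$.

\emph{Second step.} Divisors that contain some but not all zeros of $P$ are excluded next. The tool is the classical monodromy argument for Morse functions, see \cite[Sec.~4.4]{serre}. Fix $D$ and $f[2],f[3],\dots$, put $t=f[0]$, and write
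\begin{equation}
P=\GN\,(h-t),\qquad h=h_0-f[1]z,\qquad h_0=\frac{Y}{\GN}-\sum_{i\ge2}f[i]z^i .
\end{equation}
Since $h_0$ has a pole at $0$, its derivative is not constant. Discard the finitely many values of $f[1]$ that $h_0'$ takes at infinity or at a zero of $h_0''$. Then $h$ has a pole at infinity, and the zeros $z_i$ of $h'$ are simple and locally analytic in $f[1]$. The critical value $h(z_i)$ has derivative $-z_i$ with respect to $f[1]$. These derivatives are distinct, so after discarding countably many further values of $f[1]$, the critical values are distinct.

The zeros $p_1(t),\dots,p_n(t)$ of $P$ are the solutions of $h(z)=t$. Continuing them along loops in the complex $t$-plane that avoid the critical values yields a group of permutations. This group is transitive, because the sphere with finitely many points removed is connected. It is generated by loops around single critical values, each of which acts as a transposition. A transitive group generated by transpositions is the full symmetric group.

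Take a normalised divisor $U$ of $D$, a disc of non-critical values of $t$, and a set $S$ with $0<|S|<n$. The condition
\begin{equation}\label{eq:member}
U(z)\prod_{i\in S}\bigl(1-z/p_i(t)\bigr)\in\cP
\end{equation}
is a finite system of analytic equations in $t$. If it held for uncountably many $t$ in the disc, it would hold identically. By continuation, it would then hold for every set of the same size as $S$. Two such sets that differ in one element contradict (\ref{eq:swap}). Hence (\ref{eq:member}) holds for at most countably many $t$. It follows that, for almost every scenario, each real divisor $\hat P\in\cP$ of $DP$ equals $UW$, with $W\in\{1,P\}$ and $U$ a real normalised divisor of $D$.

\emph{Third step.} Fix $F$, $W\in\{1,P\}$ and $1\le j<L_D$. The real normalised $U$ with $\deg U\le j$ and $UW\in\cP$ form an affine space, possibly empty. By (\ref{eq:swap}), it does not contain both $1$ and $1-z$, so its dimension is less than $j$. The polynomials $D$ with a divisor of degree $j$ in this space lie in a polynomial image of a space of dimension at most $(j-1)+(L_D-1-j)=L_D-2$. They form a null set.

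For almost every scenario, only $\hat P=P$ and $\hat P=1$ are left. The latter requires $\deg(DP)<L_A$, which is excluded by (\ref{eq:lengths}) and (\ref{eq:degrees}).

\emph{Fourth step.} If $\nu=2$, then $\cP$ consists of all normalised polynomials of degree at most $\LFh$. Let $L_D\ge3$. Under (\ref{eq:degrees}), $D$ and $P$ have real normalised quadratic divisors $U$ and $V$, and $U\ne V$. Then $\hat P=PU/V$ gives a second FIR solution in (\ref{eq:crit}). In conclusion:
\begin{equation}\label{eq:generic}
\result{Let $G$ and $\hat F_0$ be arbitrary, $L_F\ge2$ and $L_A<L_D+L_F$. If
\[\max(\LGN,\ \LGD-\LFh+1)>2,\]
then almost every scenario is identifiable. If this inequality fails and $L_D\ge3$, then almost every scenario is not identifiable.}
\end{equation}

\subsubsection{RELATION TO EXISTING CONDITIONS}
Condition (\ref{eq:generic}) is the condition of \cite{roebben} with $L_A$ replaced by $2$. For a pure delay, it asks for two samples where \cite{spriet} asks for $L_A$. The all-pass section in (\ref{eq:main}) is stationary, unlike that of \cite{boukis}, and its order does not grow with $L_A$, unlike that of \cite{roebben}.

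There is no conflict with the necessary conditions for informativity in \cite{gevers}; see also \cite{bazanella} for general conditions for a unique PEM minimum. Informativity requires the data to distinguish \emph{every pair} of models, whereas identifiability of a scenario only requires the true model to be distinguished from the others.

The exceptional sets cannot be dropped in general. Let $G$ be stable, with $\LGD\le\LFh$ and $\LGN\le L_A$. For small $\eta\ne0$, the scenario $F=\hat F_0$, $D=1+\eta\GN$ has the second FIR solution $A=1$, $\hat F=\hat F_0-\eta\GD$. No such forward path therefore identifies all scenarios of the model class at once, although by (\ref{eq:main}) each scenario is identified by all but finitely many admissible all-pass coefficients.

Multiple minima caused by exchanging factors between a system model and an AR noise model are familiar from generalised least squares \cite{soderstrom}. The contribution here is the proof that a forward path of constant order generically rules out all such exchanges.

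\section{CONDITIONING}\label{sec:cond}
This section returns to the unmodified 2ch-AFC under the condition $\LGN>L_A\ge2$ of \cite{roebben}. It determines the order of $\kappa(R)$, the ratio of the extreme eigenvalues of $R$.

The forward path and $L_A$ are fixed, and $L=\LFh$ tends to infinity. The scenario and $\hat F_0$ may depend on $L$, provided that for a constant $\Lambda$,
\begin{equation}\label{eq:margin}
\Lambda^{-1}\le|DP|\le\Lambda\quad\text{and}\quad|\hat F_0|\le\Lambda\qquad\text{on }|z|=1 .
\end{equation}
The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds for all large $L$, with constants depending only on $G$, $L_A$ and $\Lambda$.

\subsection{FORWARD PATH REPRESENTATION}
Put $X=\GN/z$ and $n_A=L_A-1\le\deg X$. To each zero $\zeta$ of $X$, of multiplicity $\mu=\mu_\zeta$, attach the $\mu$ numbers
\begin{equation}\label{eq:weights}
\gamma_{\zeta,j}=\begin{cases}1,&|\zeta|<1,\\ L^{j+1/2},&|\zeta|=1,\\ |\zeta|^{L}L^{2j+1-\mu},&|\zeta|>1,\end{cases}\qquad j=0,\dots,\mu-1 .
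\end{equation}
List all these numbers in non-decreasing order, breaking ties by increasing $j$, and let $\gamma$ be entry number $n_A$. Any initial part of the list contains, for each $\zeta$, the indices $j<n_\zeta$ for some $0\le n_\zeta\le\mu_\zeta$.

Let $\rho$ be the $L_A$-th smallest modulus of a zero of $\GN$, counting multiplicities and the origin. Let $\mu_*$ be the largest multiplicity of a zero on $|z|=1$, with $\mu_*=0$ if there is none. For large $L$, $\gamma\le L^{\mu_*}$ if $\rho\le1$. If $\rho>1$, then $\gamma$ is $\rho^L$ times an integer power of $L$, and $\gamma=\rho^L$ when the zeros of modulus $\rho$ are simple.

\subsection{ANALYTICAL FORMULATION}\label{sec:kappa}
It will be shown that $\kappa(R)\asymp\gamma^2+L^{2\mu_*}$. The first step reduces the question to polynomial interpolation. The next two steps bound the AR part of the parameter vector from both sides, and the fourth step bounds the remaining part.

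\emph{First step.} For a vector $\boldsymbol\theta$ with polynomials $(\overline A,B)$, put $a=\overline A$ and $b=B+z\overline A\hat F_0$. This change of variables and its inverse have norm at most $1+\Lambda$. With
\begin{equation}
p=a\GD,\qquad r=p+bX,\qquad \deg a<n_A,\qquad \deg b<N=L_B,
\end{equation}
equation (\ref{eq:v}) gives $\boldsymbol\theta^\top R\boldsymbol\theta=\sigma^2\|r/(DP)\|^2\asymp\sigma^2\|r\|^2$. The map $(a,b)\mapsto r$ has norm $\asymp1$, so
\begin{equation}\label{eq:reduce}
\kappa(R)^{1/2}\asymp\max_{(a,b)\ne0}\frac{\|a\|+\|b\|}{\|r\|}.
\end{equation}
This map is real, so complex coefficients may be allowed. For given $a$ and large $L$, $r$ ranges over all polynomials of degree less than $N+\deg X$ that agree with $p$ to order $\mu_\zeta$ at each $\zeta$. The arguments below only use $L\le N\le L+n_A$.

Near $\zeta$, use the coordinate $t$ given by $z=\zeta+t$ if $|\zeta|<1$, and by $z=\zeta e^t$ otherwise. Let $[\,\cdot\,]_i$ denote the coefficient of $t^i$, and put $p_i=[p]_i$. Clearly $|p_i|\lesssim\|a\|$ for $i<\mu$. If $|\zeta|>1$, also put $y_j=\zeta^N[z^{-N}p]_j$, so that
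\begin{equation}\label{eq:y}
\frac{y_j}{(-N)^j}=\sum_{i\le j}\frac1{(j-i)!}\,\frac{p_i}{(-N)^i}.
\end{equation}
Consider the rows $\mu-n_\zeta\le j<\mu$ and the columns $0\le i<n_\zeta$ of this system. Multiplying row $j$ by $j!$ turns its entries into $j(j-1)\cdots(j-i+1)$. The resulting determinant is a non-zero Vandermonde determinant. Solving for these columns, and bounding the other columns by $N^{-n_\zeta}\|a\|$, gives
\begin{equation}\label{eq:key}
|p_i|\lesssim N^{i-n_\zeta}\|a\|+N^{i+n_\zeta-\mu}\max_{\mu-n_\zeta\le j<\mu}|y_j|
\end{equation}
for $i<n_\zeta$. For $n_\zeta\le i<\mu$ the bound is trivial, an empty maximum being zero.

\emph{Second step.} It is claimed that always
\begin{equation}\label{eq:aupper}
\|a\|\lesssim\gamma\|r\| .
\end{equation}
Define the $n_\zeta$ by the first $n_A$ entries of the list. If $|\zeta|\le1$ and $i<\mu$, the Cauchy--Schwarz inequality gives
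\begin{equation}\label{eq:cs}
|p_i|=|[r]_i|\lesssim\gamma_{\zeta,i}\|r\| .
\end{equation}
If $|\zeta|>1$, then $|z^{-N}r(z)|\lesssim\|r\|$ on a fixed neighbourhood of $\zeta$. Cauchy's estimate gives $|y_j|\lesssim|\zeta|^N\|r\|$ for $j<\mu$, and (\ref{eq:key}) yields
\begin{equation}
|p_i|\lesssim\|a\|/N+\gamma_{\zeta,n_\zeta-1}\|r\|,\qquad i<n_\zeta .
\end{equation}
Since $\GD(\zeta)\ne0$, the $n_A$ numbers $p_i$ with $i<n_\zeta$, taken over all $\zeta$, determine $a$ by Hermite interpolation. Hence $\|a\|\lesssim\|a\|/N+\gamma\|r\|$, which implies (\ref{eq:aupper}).

\emph{Third step.} Next, a pair $(a,b)$ is constructed with
\begin{equation}\label{eq:alower}
\|a\|=1,\qquad\|r\|\lesssim1/\gamma .
\end{equation}
This time, define the $n_\zeta$ by the first $n_A-1$ entries, so that $\gamma_{\zeta,n_\zeta}\ge\gamma$ whenever $n_\zeta<\mu$. Impose $p_i=0$ for $i<n_\zeta$ if $|\zeta|\le1$, and $y_j=0$ for $\mu-n_\zeta\le j<\mu$ if $|\zeta|>1$. These $n_A-1$ homogeneous linear conditions have a solution with $\|a\|=1$.

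Put $X_\zeta=X/(z-\zeta)^\mu$ and $r=\sum_\zeta X_\zeta h_\zeta$. It suffices to find polynomials $h_\zeta$ of degree less than $N+\mu$ and norm $\lesssim1/\gamma$ that agree with $p/X_\zeta$ to order $\mu$ at $\zeta$. If $n_\zeta=\mu$, take $h_\zeta=0$. Otherwise there are three cases.
\begin{itemize}
\item If $|\zeta|<1$, the Taylor polynomial of $p/X_\zeta$ has norm $\lesssim1=1/\gamma_{\zeta,n_\zeta}$.
\item If $|\zeta|=1$, the functional $i!\,[\,\cdot\,]_i$ on polynomials of degree less than $N$ is given by the vector $(\zeta^jj^i)_{0\le j<N}$. After scaling by $N^{-i-1/2}$, the Gram matrix of these $\mu$ vectors tends to the invertible Hilbert matrix with entries $1/(i+i'+1)$. The prescribed values are bounded, and they vanish for $i<n_\zeta$. The interpolant of least norm therefore has norm $\lesssim N^{-n_\zeta-1/2}\asymp1/\gamma_{\zeta,n_\zeta}$.
\item If $|\zeta|>1$, then (\ref{eq:key}) and (\ref{eq:y}) give $|y_j|\lesssim N^{j-n_\zeta}$, and only $j<\mu-n_\zeta$ can contribute. Thus $|[z^{-N}p]_j|\lesssim|\zeta|^{-N}N^{\mu-1-2n_\zeta}\asymp1/\gamma_{\zeta,n_\zeta}$ for all $j<\mu$. Take for $h_\zeta$ the product of $z^N$ and the Taylor polynomial in $z-\zeta$, of degree less than $\mu$, of $z^{-N}p/X_\zeta$.
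\end{itemize}
This proves (\ref{eq:alower}).

\emph{Fourth step.} It is claimed that always
\begin{equation}\label{eq:bupper}
\|b\|\lesssim\|a\|+L^{\mu_*}\|r\| .
\end{equation}
For $\mu_*=0$ this follows from $bX=r-p$. Otherwise write $X=X_1X_2$, where $X_1$ collects the zeros on $|z|=1$. Then $\|b\|\lesssim\|bX_2\|$, and $bX_2$ is given by the first $N+\deg X$ terms of the power series $r/X_1-p/X_1$.

The absolute values of that many coefficients of $1/X_1$ sum to $\lesssim L^{\mu_*}$, so $r/X_1$ contributes $\lesssim L^{\mu_*}\|r\|$. The partial fraction expansion of $p/X_1$ consists of a polynomial of norm $\lesssim\|a\|$ and multiples of $(z-\zeta)^{j-\mu}$ with $0\le j<\mu$. By (\ref{eq:cs}), the multiplier of this term is $\lesssim\sum_{i\le j}|p_i|\lesssim L^{j+1/2}\|r\|$. Its truncated series has norm $\lesssim L^{\mu-j-1/2}$. This proves (\ref{eq:bupper}).

The factor $L^{\mu_*}$ is attained. Take a zero $\zeta$ on $|z|=1$ of multiplicity $\mu_*$ and a fixed non-zero smooth function $\varphi$ with compact support in $(0,1)$. Let $a=0$ and $b=\sum_{j<N}\varphi(j/N)(z/\zeta)^j$. Multiplication by $(1-z/\zeta)^{\mu_*}$ takes differences of order $\mu_*$ of the samples of $\varphi$, so $\|r\|\lesssim L^{-\mu_*}\|b\|$.

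Together with (\ref{eq:reduce}), (\ref{eq:aupper}), (\ref{eq:alower}) and (\ref{eq:bupper}), this gives $\kappa(R)\asymp\gamma^2+L^{2\mu_*}$. That is:
\begin{equation}\label{eq:kappa}
\result{If $\LGN>L_A\ge2$ and (\ref{eq:margin}) holds, then as $\LFh\to\infty$,
\[\kappa(R)\asymp\begin{cases}\LFh^{\,2\mu_*},&\rho\le1,\\ \gamma^2,&\rho>1.\end{cases}\]
In particular, $\kappa(R)^{1/(2\LFh)}\to\max(1,\rho)$, and $\kappa(R)$ is bounded if and only if $\GN$ has no zero on $|z|=1$ and at least $L_A$ zeros in $|z|<1$.}
\end{equation}

\subsection{LOWER BOUND FOR ARBITRARY ESTIMATORS}
Let $G$ be stable, $\rho>1$, $\hat F_0=0$, and let $w[k]$ be Gaussian. Two scenarios will be constructed whose feedback paths differ substantially but whose signals are almost equal in distribution. The standard two-point argument \cite[Ch.~2]{tsybakov} then applies.

Apply the third step of Section \ref{sec:kappa} with $N=L$. As $\rho>1$, all zeros with $|\zeta|\le1$ have $n_\zeta=\mu$ for large $L$. Hence $r=z^Lr_0$, with $\deg r_0<\deg X$ and $\|r_0\|\lesssim1/\gamma$, and $X$ divides $p-z^Lr_0$. By taking real or imaginary parts and rescaling, $a$ and $r_0$ may be assumed real, with $\|a\|=1$.

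Let $\rho_0$ be the largest modulus of a zero of $X$, and put
\begin{equation}
F_1=0,\qquad D_1=1-\bigl(z/(\rho_0+2)\bigr)^{n_A},\qquad D_2=D_1+\eta za .
\end{equation}
Fix $\eta>0$ so small that, uniformly over $\|a\|=1$, $D_2$ has $n_A$ bounded and separated zeros of modulus greater than $\rho_0+1$. At these zeros, the function $(z^{-L}p-r_0)/X$ has modulus $\lesssim(\rho_0+1)^{-L}+1/\gamma\lesssim1/\gamma$. Its Lagrange interpolant $r_1$ is real, with $\deg r_1<n_A$ and $\|r_1\|\lesssim1/\gamma$. By construction,
\begin{equation}
F_2=\eta\,\frac{p-z^L(r_0+Xr_1)}{D_2X}
\end{equation}
is a real polynomial of degree less than $L$. Since $\|p\|\asymp1$, it satisfies $\|F_2\|\gtrsim1$. The characteristic polynomials are $P_1=\GD$ and $P_2=\GD-zXF_2$, and
\begin{equation}
D_2P_2-D_1P_1=\eta z^{L+1}(r_0+Xr_1).
\end{equation}
The right-hand side is $O(1/\gamma)$ on $|z|\le1$, where $|D_1P_1|$ is bounded below. Thus $P_2$ is stable for large $L$. Both pairs $(F_i,D_i)$ are scenarios satisfying (\ref{eq:margin}), with $\Lambda$ depending only on $G$ and $L_A$.

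The ratio of the two power spectra of $v[k]$ is $1+O(1/\gamma)$, uniformly in frequency. The same bound therefore holds for the generalised eigenvalues $\lambda_i$ of the two covariance matrices of any block of samples. By (\ref{eq:v}), $T$ samples of $(m[k],l[k])$ are, in both scenarios, the same function of $T+O(1)$ samples of $v[k]$. Their Kullback--Leibler divergence is at most
\begin{equation}
\tfrac12\sum_i(\lambda_i-1-\ln\lambda_i)\lesssim T/\gamma^2 .
\end{equation}
If $T/\gamma^2$ is small enough, Pinsker's inequality bounds the total variation distance by $1/3$. The two error probabilities of any test then sum to at least $2/3$. Applying this to the test that selects the $F_i$ nearest to an estimate gives:
\begin{equation}\label{eq:minimax}
\result{Let $G$ be stable, $\LGN>L_A\ge2$, $\rho>1$, $\hat F_0=0$, and let $w[k]$ be Gaussian. There is a $\delta>0$, depending only on $G$ and $L_A$, with the following property. For all large $\LFh$ there are two scenarios with $L_F=\LFh$, $L_D=L_A$ and $\kappa(R)\asymp\gamma^2$, such that every estimator using at most $\delta\gamma^2$ consecutive samples has $\|\hat F-F\|\ge\delta$ with probability at least $1/3$ in one of them.}
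\end{equation}

\subsection{RELATION TO EXISTING CONDITIONS}
Let $G$ be stable and without zeros on $|z|=1$. By the argument principle, the number of zeros of $\GN$ in $|z|<1$ equals the group delay of $G$ averaged over frequency. By (\ref{eq:kappa}), bounded conditioning is thus the delay-based condition of \cite{spriet}, with the pure delay replaced by the mean group delay. Minimum-phase zeros, which lie in $|z|>1$, count towards the condition of \cite{roebben} but not towards this one.

All zeros of a stable all-pass filter lie in $|z|<1$, so for such filters $\LGN>L_A$ already gives bounded conditioning. This is consistent with the abrupt transition that \cite{roebben} reports for all-pass forward paths, as opposed to the gradual one for random FIR paths.

For square banded Toeplitz matrices, it is classical that a non-zero winding number causes exponential ill-conditioning and that zeros on the unit circle cause polynomial ill-conditioning \cite{bg}. Result (\ref{eq:kappa}) is an analogue for $R$, in which the $L_A-1$ AR parameters select the zero that governs the growth.

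\section{EXAMPLES AND DISCUSSION}\label{sec:examples}
\subsection{SINGULAR CORRELATION MATRIX}
Let $G=z^2$, $\hat F_0=0$, $F=(7+z)/36$, $L_A=3$ and $\LFh=2$. By (\ref{eq:old}), $R$ is singular. The characteristic polynomial is
\begin{equation}
P=(1-z/2)(1+z/3)(1+z/6),
\end{equation}
and $\cP$ consists of the normalised polynomials of degree at most $3$ without a linear term. For $\deg D=2$, an FIR solution thus corresponds to a real cubic divisor of $DP$ whose reciprocal zeros sum to zero.

For $D=(1-0.9z)(1-0.8z)$, only $\{1/2,-1/3,-1/6\}$ qualifies, so the scenario is identifiable. The choice $D=(1+z/4)^2$ is exceptional, as $\{1/2,-1/4,-1/4\}$ gives the false estimate $\hat F=(6+z)/32$.

\subsection{INVERTIBLE CORRELATION MATRIX}
Let $D=1$, $F=\hat F_0=0$, $L_A=2$ and $\LFh=64$. The forward paths $z(1-z/2)$ and $z(1/2-z)$ have the same magnitude response, and both satisfy $\LGN>L_A$. Here $\boldsymbol\theta^\top R\boldsymbol\theta=\sigma^2\|r\|^2$, where $r=a+bX$ has degree at most $65$.

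For the first path, $a=r(2)$. The minimum of $\|r\|^2$ for $a=1$ is $1/\sum_{j=0}^{65}4^j$, so that $\kappa(R)\ge(4^{66}-1)/3>10^{39}$. For the second path, $|a|=|r(1/2)|\le(2/\sqrt3)\|r\|$ and $\|b\|\le2(\|r\|+|a|)$. Hence $a^2+\|b\|^2<20\|r\|^2\le65(a^2+\|b\|^2)$, so that $\kappa(R)<65$.

\subsection{LIMITATIONS}
When $\nu\le L_A$, the least squares step alone does not select the true solution. From exact correlations, $F$ can be found by taking any solution of (\ref{eq:normal}), forming $DP$ through (\ref{eq:bezout}), and testing its divisors of degree less than $L_A$ as candidates for $A$. The number of candidates is polynomial in $\LFh$ for fixed $L_A$ and $G$, but can be exponential otherwise. Convergence of a particular recursive algorithm is not claimed.

Results (\ref{eq:main}) and (\ref{eq:generic}) establish uniqueness for each scenario concerned, and not a sample size that is uniform over scenarios. They also rely on an exactly AR input, which speech only approximates.

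\section{CONCLUSION}\label{sec:conclusion}
For a stable loop with an FIR feedback path and an AR input, the order of the forward path need not grow with the AR order once the FIR constraint is retained. One stationary first-order all-pass section identifies any given scenario, for all but finitely many admissible coefficients. For a prescribed forward path, and under the stated restrictions on the lengths, the exact threshold for almost every scenario is $\nu>2$ instead of $\nu>L_A$.

When $\LGN>L_A\ge2$ and the loop obeys uniform bounds, the growth of the 2ch-AFC condition number with the length of the estimated path is determined by the zeros of the forward path. For a stable forward path, it is bounded exactly when there is no zero on the unit circle and the mean group delay is at least $L_A$. When it is exponential, so is the worst-case number of samples required by any estimator.

\end{document}
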